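\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amssymb, amsmath, amsthm, mathtools}
\usepackage{algorithm, algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tv}{\mathrm{d_{TV}}}
\newcommand{\kl}{\mathrm{d_{KL}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Accept}{\mathsf{Accept}}
\newcommand{\Reject}{\mathsf{Reject}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathsf{Var}}
\DeclareMathOperator{\Si}{Si}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cost}{cost}
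\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal product distribution learning with imperfect advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner receives samples from a product distribution $P$ on $\{0,1\}^d$ with mean vector $\bp$, along with an untrusted guess $\bq$ for $\bp$, and must learn $P$ to total variation (TV) distance $\eps$. Bhattacharyya, Choo, George John and Gouleakis showed that sublinearly many samples suffice if $\lambda=\|\bp-\bq\|_1$ is small and all marginals lie in $[\tau,1-\tau]$. We determine the sample complexity up to constant factors, jointly in $d$, $\eps$, $\lambda$ and $\tau\in[0,1/4]$, whenever $\lambda/\eps$ is bounded away from $1$. The upper bound is attained by an efficient algorithm that knows neither $\lambda$ nor $\tau$ and is correct on every product distribution. For $\lambda\ge1.01\eps$ the answer is $\Theta\big((\sqrt d+\min\{d,k\log(e+d/k)\})/\eps^2\big)$, where $k=\min\{1/\tau,d\}\,\lambda^2/\eps^2$. A different formula holds for $\lambda\le0.99\eps$. The change at $\lambda=\eps$ is a sharp threshold, across which the sample complexity can jump by a factor of order $\log^2d$.
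\end{abstract}

\section{Introduction}

When a distribution has to be estimated from data, a model of a similar distribution is often already at hand. Such a model may save many samples, but it may also be wrong. The framework of algorithms with predictions \cite{MV22} asks for a learner that is correct whatever advice it gets, and whose cost falls as the advice improves.

We consider this question for product distributions on $\{0,1\}^d$. Without advice, learning such a distribution to TV distance $\eps$ takes $\Theta(d/\eps^2)$ samples. Bhattacharyya, Choo, George John and Gouleakis \cite{BCGG25a}, following their work on Gaussians \cite{BCGG25b}, gave the learner a guess $\bq$ for the mean vector $\bp$. Write $\lambda=\|\bp-\bq\|_1$. Assuming $\bp\in[\tau,1-\tau]^d$ for a known $\tau>0$, their algorithm uses
\begin{equation}\label{eq:old}
\wt O\left(\frac{d^{1-\eta}}{\eps^2}+\min\left\{\frac d{\eps^2},\ \frac{d^{4\eta}\lambda^2}{\tau^6\eps^4}\right\}\right)
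\end{equation}
samples, where $\eta\in[0,1/4]$ is a parameter of the algorithm. They also gave two lower bounds: $\wt\Omega(\min\{\lambda^2/\eps^4,d/\eps^2\})$ for $\tau=1/4$ and $\lambda\ge100\eps$, and $\wt\Omega(d/\eps)$ for $\tau=0$ and some $\lambda=O(\eps)$. To our knowledge, \eqref{eq:old} is the best published upper bound.

We improve both sides until they meet. Let $T=\min\{1/\tau,d\}$, so that $T=d$ when nothing is assumed about $\bp$. Put
\begin{equation}\label{eq:params}
\rho=\frac{\lambda}{\eps^2},\qquad \mu=\rho+\rho^2,\qquad k=\frac{T\lambda^2}{\eps^2},\qquad \ell=\log\Big(e+\frac{k}{\sqrt d}\Big),
\end{equation}
and define
\begin{equation}\label{eq:rates}
N_+(T,\lambda,\eps)=\frac{\min\{d,\ k\log(e+d/k)\}}{\eps^2},\qquad
N_-(T,\lambda,\eps)=\frac{T\mu}{\log(e+k)}+T\min\Big\{\frac{\mu}{\ell},\frac{\mu^2}{\ell^3}\Big\}.
\end{equation}
Both are $0$ when $\lambda=0$. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that, for every fixed $\kappa>0$ and failure probability $1/10$, the sample complexity is
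\[
\Theta\Big(\frac{\sqrt d}{\eps^2}+N_-\Big)\ \text{ if }\lambda\le(1-\kappa)\eps,
\qquad\qquad
\Theta\Big(\frac{\sqrt d}{\eps^2}+N_+\Big)\ \text{ if }\lambda\ge(1+\kappa)\eps.
\]
The upper bounds hold for all parameter values, with a polynomial-time algorithm that is told neither $\lambda$ nor $\tau$. The lower bounds hold for $\tau\le1/4$, small $\eps$ and large $d$, even if the algorithm is told both. Here are some consequences.
\begin{itemize}
\item For constant $\tau$ and $1\le k\le d$, the best choice of $\eta$ in \eqref{eq:old} gives $\wt O(d^{4/5}k^{1/5}/\eps^2)$. The true value is $\Theta((\sqrt d+k\log(e+d/k))/\eps^2)$. For small $\tau$, the factor $\tau^{-6}$ becomes $\min\{\tau^{-1},d\}$.
\item Advice helps without any balancedness assumption. For $\tau=0$ and $\lambda\le0.99\eps$, we need only $O(\sqrt d/\eps^2+d\lambda/\eps^2+d\lambda^2/\eps^4)$ samples, and never more than $O(d/(\eps^2\log d))$. At $\lambda=1.01\eps$ the full $\Omega(d/\eps^2)$ are required.
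\item For $\tau=d^{-3/4}$, the sample complexity is $\Theta(d^{3/4}/(\eps^2\log d))$ at $\lambda=0.99\eps$ and $\Theta(d^{3/4}(\log d)/\eps^2)$ at $\lambda=1.01\eps$.
\end{itemize}
The upper bound also extends to balanced Bayesian networks on a known graph (Corollary~\ref{cor:bn}), a direction proposed in \cite{BCGG25a}.

\subsection{Technical Overview}

The algorithm of \cite{BCGG25a} first estimates $\lambda$ by testing blocks of coordinates. That step causes the factors $d^{1-\eta}$ and $d^{4\eta}$ in \eqref{eq:old}. We never estimate $\lambda$. Instead we double a sample budget, produce a candidate for each budget, and stop when a test approves one. There are two situations.

\begin{enumerate}
\item \textbf{The advice must be repaired} ($\lambda>\eps$). We keep $q_i$ unless the data contradict it, and otherwise estimate $p_i$ afresh. We measure the error by a $\chi^2$-type distance whose denominators are at least $1/d$. This distance controls TV for all product distributions, and it can be tested with $O(\sqrt d/\eps^2)$ samples. The floor on the denominators is the reason that $1/\tau$ is capped at $d$.

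\item \textbf{The advice need only be certified} ($\lambda<\eps$). Now $\bq$ is a valid answer, but the learner has to confirm this. We replace $|p-q|$ by the entire function
\[
f(p)=A(\sqrt p-\sqrt q)\,A(\sqrt p+\sqrt q),
\]
where $A$ is a band-limited approximation of the absolute value. This surrogate is quadratic near $q$, never exceeds $|p-q|$, and is close to $|p-q|$ farther away. Since no constant factor is lost, the test works for $\lambda$ up to $(1-\kappa)\eps$. The variance of the unbiased estimator of $f(p)$ equals the variance of $f$ at a complex Gaussian point, and both logarithms in $N_-$ come from the growth of $f$ off the real axis.
\end{enumerate}

The lower bound $N_-$ comes from two priors with matching moments. For $N_+$, the hard distributions near the threshold are only about $\eps$ apart, which is too close for the usual packing argument. We show instead that any one output is accurate for only $O(1/\kappa)$ of them.

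Several ingredients come from earlier work.
\begin{itemize}
\item Validating an estimator on fresh data with a quadratic statistic is the method of Robins and van der Vaart \cite{RV06}. Learning in $\chi^2$ and then testing is due to Acharya, Daskalakis and Kamath \cite{ADK15}, whose statistic was adapted to product distributions in \cite{CDKS17,DP17,BGKV21}. The repair step combines thresholding on $\ell_1$ balls \cite{DJ94} with the $\chi^2$ guarantee of the add-one estimator \cite{KOPS15}.
\item The certification step is closest to the work of Canonne, Jain, Kamath and Li \cite{CJKL22}. They identified the parameter $\rho+\rho^2$ for tolerant testing of distributions on $[d]$, and obtained bounds that match up to a factor $\log d$. See \cite{KMWB25} for Gaussian analogues, and \cite{CDKS17} for an $\Omega(d/\log d)$ bound on tolerant testing of unbalanced products. Our moment matching uses the duality approach of \cite{WY16,CJKL22}.
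\item Estimating a smooth approximation of the absolute value without bias goes back to Lepski, Nemirovski and Spokoiny \cite{LNS99}. It was used for discrete distributions in \cite{VV11,JHW18}, and band-limited approximations appear in \cite{ZL19}. Sparse perturbations of a constant vector are the hard instances of \cite{BCGG25a}.
\end{itemize}

\section{Preliminaries}

We write $\Ber(\bp)$ for the product distribution with mean vector $\bp\in[0,1]^d$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and a subscript $\kappa$ allows dependence on $\kappa$.

\begin{definition}
For $\tau\in[0,1/2]$, a vector is \emph{$\tau$-balanced} if it lies in $[\tau,1-\tau]^d$. For $x\in[0,1]$ let $\bar x=\min\{x,1-x\}$ and $w(x)=\max\{\bar x,1/d\}$. For $\bp,\bb\in[0,1]^d$ let
\[
D(\bp,\bb)=\sum_{i=1}^d\frac{(p_i-b_i)^2}{w(b_i)}.
\]
\end{definition}

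\begin{proposition}\label{prop:tvup}
For all $\bp,\bb\in[0,1]^d$ and $I\subseteq[d]$,
\[
\tv(\Ber(\bp),\Ber(\bb))\le\sum_{i\notin I}|p_i-b_i|+\Big(2\sum_{i\in I}\frac{(p_i-b_i)^2}{w(b_i)}\Big)^{1/2}.
\]
In particular, the TV distance is at most $\|\bp-\bb\|_1$ and at most $\sqrt{2D(\bp,\bb)}$.
\end{proposition}
\begin{proof}
Let $I_1=\{i\in I:\bar b_i\ge1/d\}$, $I_2=I\setminus I_1$, and $S_j=\sum_{i\in I_j}(p_i-b_i)^2/w(b_i)$. By Pinsker's inequality and the bound $\kl\le\chi^2$ in each coordinate, the marginals on $I_1$ are within TV distance $\sqrt{S_1}$. By subadditivity, every other coordinate adds at most $|p_i-b_i|$. Cauchy--Schwarz gives $\sum_{i\in I_2}|p_i-b_i|\le\sqrt{S_2}$. Finally, $\sqrt{S_1}+\sqrt{S_2}\le\sqrt{2(S_1+S_2)}$.
\end{proof}

\begin{proposition}\label{prop:tvlow}
Let $q,a>0$. If $p_i=q+a$ and $p_i'=q$ on some $m\ge1$ coordinates, then
\[
\tv(\Ber(\bp),\Ber(\bp'))\ge\tfrac1{12}\min\{1,\ ma,\ a\sqrt{m/q}\}.
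\]
\end{proposition}
\begin{proof}
Let $V=\max\{mq,1\}$, let $\psi(u)$ be $u-mq$ clipped to $[-4\sqrt V,4\sqrt V]$, and let $h(x)=\E\psi(\Bin(m,x))$. Then $h'(x)=m\E[\psi(Y+1)-\psi(Y)]\ge0$, where $Y\sim\Bin(m-1,x)$. If $q\le x\le q+\sqrt V/m$, then $\Var Y\le2V$ and $|\E Y-mq|\le\sqrt V$. So $|Y-mq|\le3\sqrt V$ with probability at least $2/3$, and $h'(x)\ge2m/3$. Hence $h(q+a)-h(q)\ge\frac23\min\{ma,\sqrt V\}$. Divide by $8\sqrt V$, the length of the range of $\psi$.
\end{proof}

\begin{proposition}\label{prop:scale}
Multiplying one of $T$, $\lambda$, $1/\eps$ by $t\ge1$ multiplies each of $N_+$ and $N_-$ by a factor in $[c,t^8]$.
\end{proposition}
\begin{proof}
The quantity $k$ grows by a factor in $[1,t^2]$. The function $k\log(e+d/k)$ is increasing and its ratio to $k$ is decreasing, which handles $N_+$. In $N_-$, the numerators $T\mu$ and $T\mu^2$ grow by factors in $[t,t^8]$. The logarithms grow by factors in $[1,1+2\log t]$, and $(1+2\log t)^3\le Ct$.
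\end{proof}

\paragraph{Sampling convention.}
We view the samples as $d$ independent streams of bits, one for each coordinate. The number of samples used is the largest number of bits read from any stream. A \emph{Poisson batch of size $n$} reads an independent $\Poi(n)$ number of fresh bits from each stream. Its counts of ones, $X_i\sim\Poi(np_i)$, are independent. When we compare $\bp$ with a known vector $\bb$, we may complement coordinates and assume $b_i\le1/2$, so that $b_i\le w(b_i)$.

\section{Algorithm}

This section proves our upper bound.

\begin{theorem}\label{thm:upper}
Fix $\kappa\in(0,1/2]$. The algorithm \textsc{CertifyOrRepair} takes $\eps,\delta\in(0,1)$, advice $\bq\in[0,1]^d$, and samples from an arbitrary product distribution $\Ber(\bp)$. Suppose that $\|\bp-\bq\|_1\le\lambda\le d$ and that $\bp$ or $\bq$ is $\tau$-balanced, where $\lambda$ and $\tau\in[0,1/2]$ are unknown to the algorithm. Let $T=\min\{1/\tau,d\}$. With probability at least $1-\delta$, the algorithm stops after at most
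\[
n=O_\kappa\left(\Big(\frac{\sqrt d}{\eps^2}+N\Big)\log\frac2\delta\right),\qquad
N=\begin{cases}N_-(T,\lambda,\eps)&\text{if }\lambda\le(1-\kappa)\eps,\\ N_+(T,\lambda,\eps)&\text{otherwise,}\end{cases}
\]
samples and $\poly(n,d)$ time, and outputs $\wh\bp$ with $\tv(\Ber(\bp),\Ber(\wh\bp))\le\eps$.
\end{theorem}

The first component checks a candidate. It uses the statistic of \cite{ADK15} with the weights $w$.

\begin{lemma}[Validation]\label{lem:validate}
Let $\bb\in[0,1]^d$ and $n\ge\sqrt d/\eps^2$. There is a test \textsc{Validate} that uses one Poisson batch of size $n$ and satisfies the following with probability at least $1-C\sqrt d/(n\eps^2)$.
\begin{enumerate}
\item If $D(\bp,\bb)\le\eps^2/8$, it outputs $\Accept$.
\item If $\tv(\Ber(\bp),\Ber(\bb))>\eps$, it outputs $\Reject$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $b_i\le1/2$. Write $w_i=w(b_i)$, $\Delta_i=|p_i-b_i|$, $D=D(\bp,\bb)$ and $M=\max\{D,\eps^2\}$. The test accepts if and only if
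\[
Z=\sum_i\frac{(X_i-nb_i)^2-X_i}{n^2w_i}\le\frac{\eps^2}4.
\]
The Poisson moments give $\E Z=D$ and $\Var Z=\sum_i(2p_i^2/n^2+4p_i\Delta_i^2/n)/w_i^2$. Since $p_i\le w_i+\Delta_i$ and $w_i\ge1/d$, we have $\sum_ip_i^2/w_i^2\le2d(1+D)\le4dM/\eps^2$. In particular, each $p_i/w_i$ is at most $2\sqrt{dM}/\eps$. Therefore
\[
\Var Z\le\frac{8dM}{n^2\eps^2}+\frac{8\sqrt{dM}\,D}{n\eps}\le16M^2\frac{\sqrt d}{n\eps^2}.
\]
In the second case of the lemma, $D>\eps^2/2$ by Proposition~\ref{prop:tvup}. So in both cases an error requires $|Z-D|\ge M/8$. Apply Chebyshev's inequality.
\end{proof}

The second component produces a candidate that passes this check.

\begin{lemma}[Repair]\label{lem:repair}
Let $r\ge\eps/2$, let $w(b_i)\ge1/T$ for all $i$, and let $n\ge CN_+(T,r,\eps)$ be an integer, where $C$ is a large enough constant. There is a procedure \textsc{Repair} that, given $\bb,T,r,n$, reads $2n$ samples and outputs $\wh\bp\in[0,1]^d$. If $\|\bp-\bb\|_1\le r$, then $D(\bp,\wh\bp)\le\eps^2/8$ with probability at least $1/2$.
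\end{lemma}
\begin{proof}
Let $k=Tr^2/\eps^2$, $L=\log(e+d/k)$, $w_i=w(b_i)$ and $\theta_i=8\sqrt{w_iL/n}$. Let $Y_i$ and $Y_i'$ count the ones of coordinate $i$ in the two halves of the sample. If $kL\ge d$, flag every coordinate. Otherwise, flag $i$ when $|Y_i/n-b_i|>\theta_i$. Output $\wh p_i=\wt p_i:=(Y_i'+1)/(n+2)$ for flagged coordinates, and $\wh p_i=b_i$ for the others. By Markov's inequality, it is enough to show $\E D(\bp,\wh\bp)\le\eps^2/16$.

We have $w(x)\ge x(1-x)$ and $p\,\E[1/(\Bin(n,p)+1)]\le1/(n+1)$. Hence
\[
\E\frac{(p_i-\wt p_i)^2}{w(\wt p_i)}\le\E\Big[\frac{p_i^2}{\wt p_i}+\frac{(1-p_i)^2}{1-\wt p_i}\Big]-1\le\frac{n+2}{n+1}-1\le\frac1n.
\]
If $kL\ge d$, this gives $\E D\le d/n\le\eps^2/C$, as required.

Otherwise $n\ge CkL/\eps^2\ge CTL/4$, so $\theta_i\le w_i$. Let $\Delta_i=|p_i-b_i|$. The two halves are independent, so coordinate $i$ contributes at most
\[
\frac{\Pr[i\text{ flagged}]}n+\Pr[i\text{ not flagged}]\,\frac{\Delta_i^2}{w_i}
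\]
to $\E D$. A bit of this coordinate has variance at most $w_i+\Delta_i$.

\emph{First term.} If $\Delta_i\le\theta_i/2$, Bernstein's inequality gives $\Pr[i\text{ flagged}]\le2e^{-4L}\le2k/d$. If $\Delta_i>\theta_i/2$, then $1/n\le\theta_i^2/(64w_i)\le\theta_i\Delta_i/w_i$.

\emph{Second term.} If $\Delta_i\le2\theta_i$, it is at most $2\theta_i\Delta_i/w_i$. If $\Delta_i>2\theta_i$, an unflagged coordinate has $|Y_i/n-p_i|\ge\Delta_i/2$. By Chebyshev's inequality, the term is then at most $4(w_i+\Delta_i)/(nw_i)$. This is at most $\theta_i\Delta_i/w_i$, because $w_i/n\le\theta_i^2/64$ and $1/n\le\theta_i/64$.

Summing over $i$ and using $\theta_i/w_i\le8\sqrt{TL/n}$, we obtain
\[
\E D\le24r\sqrt{TL/n}+2k/n=24\eps\sqrt{kL/n}+2k/n\le\eps^2/16.\qedhere
\]
\end{proof}

The third component certifies the advice without repairing it. We begin with a form of the classical Poisson--Charlier variance formula. Below, $\zeta$ is a standard complex Gaussian, so $|\zeta|^2$ is exponential with mean $1$. We write $(X)_j=X(X-1)\cdots(X-j+1)$.

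\begin{lemma}\label{lem:unbiased}
Let $f(z)=\sum_ja_jz^j$ be entire, with real coefficients and $|f(z)|\le Be^{B|z|}$ for some $B$. Let $X\sim\Poi(np)$, $g(X)=\sum_{j\le X}a_j(X)_j/n^j$, and $z=p+\sqrt{p/n}\,\zeta$. Then
\[
\E g(X)=f(p)\qquad\text{and}\qquad\Var g(X)=\E|f(z)-f(p)|^2.
\]
\end{lemma}
\begin{proof}
For all $u,v$,
\[
\E\big[(1+u/n)^X(1+v/n)^X\big]=e^{p(u+v)+puv/n}=\E e^{uz+vz^*},
\]
where $z^*$ is the complex conjugate. Comparing coefficients gives $\E[(X)_i(X)_j]/n^{i+j}=\E[z^i(z^*)^j]$. Summing against the coefficients of $f$ gives $\E g(X)=\E f(z)=f(p)$ and $\E g(X)^2=\E|f(z)|^2$. Sums and expectations may be exchanged because, by Cauchy's estimates, $\sum_j|a_j||z|^j\le2Be^{2B|z|}$, which is square integrable.
\end{proof}

Fix $b\in[0,1/2]$ and $\rho>0$. Put $w=w(b)$, $\mu=\rho+\rho^2$ and $s=\sqrt{\mu/w}$. Define
\[
A(x)=\frac2\pi\int_0^s\frac{1-\cos(tx)}{t^2}\,dt,\qquad G(y)=A(y-\sqrt b)\,A(y+\sqrt b).
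\]
Both functions are even, entire, and real on the real axis. So $f(z)=G(\sqrt z)$ is entire with real coefficients. We call $f$ the \emph{surrogate} for $(b,\rho)$.

\begin{lemma}[Surrogate]\label{lem:surrogate}
Lemma~\ref{lem:unbiased} applies to the surrogate $f$. For every $p\in[0,1]$, the following hold.

\noindent Property 1: $0\le f(p)\le|p-b|$. Moreover, for every $H\ge4$,
\[
f(p)\ge\Big(1-\frac4H\Big)|p-b|\qquad\text{or}\qquad f(p)\ge\frac{\rho}{48H^2}\cdot\frac{(p-b)^2}{w}.
\]
Property 2: For every $L\ge\mu/(nw)$,
\[
\Var g(X)\le\frac{C\rho^2}{n^2}\,e^{C\min\{L,(L\mu)^{1/3}\}}+\frac{C(1+\rho)}n\,e^{CL}f(p).
\]
\end{lemma}
\begin{proof}
Let $\omega(x)=\min\{1,s|x|\}$. For real $x$ we have $A(x)=|x|\cdot\frac2\pi\int_0^{s|x|}(1-\cos t)t^{-2}dt$. The integral over $(0,\infty)$ equals $\pi/2$. The integrand is at least $0.45$ on $(0,1]$ and at most $2/t^2$ everywhere. Thus, for real $x$,
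\begin{equation}\label{eq:Areal}
\max\{\omega(x)|x|/4,\ |x|-2/s\}\le A(x)\le|x|.
\end{equation}
For complex $x$ we have $A'(x)=\frac2\pi\Si(sx)$, where $\Si(y)=\int_0^y\frac{\sin t}t\,dt$. Note that $|\sin t/t|\le e^{|\im t|}$. Integrating along a ray gives $|\Si(y)|\le|y|e^{|\im y|}$. Integrating along the real axis, where $|\Si|\le2$, and then vertically gives $|\Si(y)|\le2e^{|\im y|}$. Therefore
\begin{equation}\label{eq:Acomplex}
|A'(x)|\le2\omega(x)e^{s|\im x|},\qquad|A(x)|\le2|x|\omega(x)e^{s|\im x|}.
\end{equation}
In particular, $f$ satisfies the growth condition of Lemma~\ref{lem:unbiased}.

Put $u=|\sqrt p-\sqrt b|$ and $v=\sqrt p+\sqrt b$. Then $u\le v$, $uv=|p-b|$ and $f(p)=A(u)A(v)$. By \eqref{eq:Areal}, and since $s\sqrt b\le\sqrt\mu\le\rho+1/2$,
\begin{equation}\label{eq:flow}
f(p)\ge\omega(u)\omega(v)uv/16,\qquad sv\le su+1+2\rho.
\end{equation}

\paragraph{Proof of Property 1.}
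The bounds $0\le f(p)\le uv$ follow from \eqref{eq:Areal}. If $su>H$, then \eqref{eq:Areal} also gives $f(p)\ge(1-2/H)^2uv\ge(1-4/H)uv$. If $su\le H$, then $\omega(u)\ge su/H$ and $\omega(v)\ge sv/(1+sv)\ge sv/(3H(1+\rho))$. Substituting these in \eqref{eq:flow} and using $s^2=\rho(1+\rho)/w$ gives the second alternative.

\paragraph{Proof of Property 2.}
The variance is zero if $p=0$, so assume $p>0$. Let $z=p+\sqrt{p/n}\,\zeta$. Take the root $\sqrt z$ with nonnegative real part, and set $h=|\sqrt z-\sqrt p|$. Then $|\im\sqrt z|\le h$ and $|\sqrt z+\sqrt p|\ge\max\{h,\sqrt p\}$. Hence
\begin{equation}\label{eq:h}
h\max\{h,\sqrt p\}\le|z-p|=\sqrt{p/n}\,|\zeta|.
\end{equation}
In particular $h\le|\zeta|/\sqrt n$. Since $s^2/n\le L$, this gives $4sh\le4\sqrt L|\zeta|\le|\zeta|^2/2+8L$. If $p\le4w$, then \eqref{eq:h} also gives $(sh)^4\le s^4p|\zeta|^2/n\le4L\mu|\zeta|^2$. In that case $4sh\le|\zeta|^2/2+C(L\mu)^{1/3}$ by Young's inequality. So the random variable $W=(|\zeta|^2+|\zeta|^4)e^{4sh}$ satisfies
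\begin{equation}\label{eq:W}
\E W\le Ce^{8L}\ \text{ always},\qquad\E W\le Ce^{C\min\{L,(L\mu)^{1/3}\}}\ \text{ if }p\le4w.
\end{equation}
We now bound $|f(z)-f(p)|^2$ pointwise.

\emph{Case 1: $0<h\le u$.} On the segment from $\sqrt p$ to $\sqrt z$ we have $|y-\sqrt b|\le2u$, $|y+\sqrt b|\le2v$ and $|\im y|\le h$. By \eqref{eq:Acomplex}, $|G'(y)|\le C\omega(u)\omega(v)v\,e^{2sh}$ there. By \eqref{eq:flow},
\[
\omega(u)^2\omega(v)^2v^2\le16f(p)\,\omega(u)\frac vu\le16f(p)\,\omega(u)\Big(1+\frac{1+2\rho}{su}\Big)\le32(1+\rho)f(p).
\]
The segment has length $h\le|\zeta|/\sqrt n$, so $|f(z)-f(p)|^2\le C(1+\rho)f(p)W/n$.

\emph{Case 2: $h>u$.} By \eqref{eq:h}, $|p-b|\le u(u+2\sqrt p)\le3|z-p|$. So both points $x\in\{z,p\}$ satisfy $|x-b|\le4|z-p|$ and $|\sqrt x-\sqrt b|\le2h$. For these points, \eqref{eq:Acomplex} gives
\[
|f(x)|\le4|x-b|\min\{s|\sqrt x-\sqrt b|,\ s^2|x-b|\}\,e^{2sh}\le C\min\{s\sqrt p,\ s^2p\}\frac{|\zeta|^2e^{2sh}}n.
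\]
Thus $|f(z)-f(p)|^2\le C\min\{s^2p,s^4p^2\}W/n^2$. If $p\le4w$, the minimum is at most $16\min\{\mu,\mu^2\}\le64\rho^2$, and the bound is $C\rho^2W/n^2$. If $p>4w$, then $v\ge u\ge\sqrt p/2$, so $f(p)\ge cp\min\{1,s^2p\}$ by \eqref{eq:flow}. The bound is then at most $Cs^2f(p)W/n^2\le CLf(p)W/n$.

Adding the bounds from the two cases, taking expectations and using \eqref{eq:W} proves the property.
\end{proof}

\begin{lemma}[Certification]\label{lem:certify}
There is a constant $C_\kappa$ for which the following holds. Let $\eps/(2\sqrt d)\le r\le(1-\kappa/2)\eps$ and $1\le T\le d$. Let $w(b_i)\ge1/T$ for all $i$, and let $n\ge C_\kappa(\sqrt d/\eps^2+N_-(T,r,\eps))$. There is a polynomial-time test \textsc{Certify} that uses one Poisson batch of size $n$ and satisfies the following with probability at least $1-C_\kappa(\sqrt d/(n\eps^2))^{1/2}$.
\begin{enumerate}
\item If $\|\bp-\bb\|_1\le r$, it outputs $\Accept$.
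\item If $\tv(\Ber(\bp),\Ber(\bb))>\eps$, it outputs $\Reject$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $b_i\le1/2$. Put $H=32/\kappa$ and $\alpha=\kappa\eps/(44H)$. In this proof, $\rho,\mu,k,\ell$ are given by \eqref{eq:params} with $(r,\alpha)$ in place of $(\lambda,\eps)$. Let $f_i$ be the surrogate for $(b_i,\rho)$, and let $g_i$ be its unbiased estimator. Set
\[
Z=\sum_ig_i(X_i),\qquad F=\E Z=\sum_if_i(p_i).
\]
The test computes $Z$ to within $\kappa r/32$, and accepts if and only if the result is at most $(1+\kappa/16)r$.

\paragraph{The mean.}
If $\|\bp-\bb\|_1\le r$, then $F\le r$ by Property~1. Conversely, suppose that $F\le(1+\kappa/8)r$, so that $F\le(1-3\kappa/8)\eps$. Apply Proposition~\ref{prop:tvup}, taking for $I$ the coordinates where the second alternative of Property~1 holds. Since $r/\rho=\alpha^2$,
\[
\tv(\Ber(\bp),\Ber(\bb))\le\frac F{1-\kappa/8}+\sqrt{96H^2F/\rho}\le(1-\kappa/4)\eps+11H\alpha=\eps.
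\]
So $F>(1+\kappa/8)r$ in the second case of the lemma. In both cases, an error requires $|Z-F|\ge\kappa\max\{F,r\}/64$.

\paragraph{The variance.}
Let $L=T\mu/n$ and $y=n\alpha^2/\sqrt d$. By independence and Property~2,
\begin{equation}\label{eq:var}
\frac{\Var Z}{\max\{F,r\}^2}\le\frac C{y^2}\,e^{C\min\{L,(L\mu)^{1/3}\}}+Ce^{CL}\,\frac{1+\rho}{nr}.
\end{equation}
By Chebyshev's inequality, it is enough to bound the right side by $Cy^{-1/2}$. Let $B\ge2$ be a large absolute constant. By Proposition~\ref{prop:scale}, we can choose $C_\kappa$ so that $n\ge B(\sqrt d/\alpha^2+N_-(T,r,\alpha))$. This implies
\begin{equation}\label{eq:L}
y\ge B,\qquad L\le\frac{\log(e+k)}B,\qquad L\le\frac{\max\{\ell,\ell^3/\mu\}}B.
\end{equation}

Consider the first term of \eqref{eq:var}. The last inequality in \eqref{eq:L} gives $\min\{L,(L\mu)^{1/3}\}\le\ell/B^{1/3}$. So the exponential is at most $e^{\ell/2}$ when $B$ is large. The same inequality gives
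\[
\frac k{\sqrt d}=\frac\rho{1+\rho}\,Ly\le\min\{1,\mu\}Ly\le\ell^3y.
\]
Hence $e^\ell\le e+\ell^3y\le Ce^{\ell/2}y$, that is, $e^{\ell/2}\le Cy$. The first term is therefore at most $C/y$.

For the second term, $e^{CL}\le(e+k)^{1/4}$ when $B$ is large. Since $1/\rho=\alpha^2/r\le\sqrt d$, we have the two bounds
\[
\frac{1+\rho}{nr}=\frac{1+1/\rho}{y\sqrt d}\le\frac2y,\qquad\qquad\frac{1+\rho}{nr}=\frac Lk\le\frac{\log(e+k)}k.
\]
If $k\le1$, use the first. If $k>1$, use their geometric mean. In either case the second term is at most $Cy^{-1/2}$.

\paragraph{Running time.}
The value $g_i(X_i)$ is a linear combination of the first $X_i+1$ Taylor coefficients of $f_i$, with weights at most $(X_i+1)^{X_i}$. We compute these coefficients from the series
\[
A(x)=\frac2\pi\sum_{j\ge1}\frac{(-1)^{j-1}s^{2j-1}x^{2j}}{(2j-1)(2j)!}.
\]
By Cauchy's estimates on the unit circle, truncating it after $J\ge C(1+s)$ terms changes each coefficient of $f_i$ by at most $e^{C(1+s)}2^{-J}$. Since $s^2\le nL=O_\kappa(n\log(e+d))$, polynomially many terms give the required accuracy.
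\end{proof}

It remains to remove the need to know $r$ and $T$. We guess $r$, and we derive $T$ from the guess and the advice. Let $r_0=\eps/(2\sqrt d)$ and
\[
\cR=\{r_0(1-\kappa/4)^{-i}:i=0,1,2,\dots\}\cap(0,2d].
\]
For $r\in\cR$, let $t_r$ be the largest $t\in[0,1/2]$ with $\sum_i(t-\bar q_i)_+\le\kappa r/4$. Let $\bb^r$ be $\bq$ with every coordinate clipped to $[t_r,1-t_r]$, and let $T_r=\min\{1/t_r,d\}$. Then
\begin{equation}\label{eq:clip}
\|\bb^r-\bq\|_1\le\kappa r/4\qquad\text{and}\qquad w(b_i^r)\ge1/T_r\text{ for all }i.
\end{equation}
Call $r$ \emph{small} if $r\le(1-\kappa/2)\eps$. For a large constant $B_\kappa$, define
\[
\cost(r)=B_\kappa\Big(\frac{\sqrt d}{\eps^2}+N_-(T_r,r,\eps)\Big)\text{ if $r$ is small},\qquad
\cost(r)=B_\kappa\Big(\frac{\sqrt d}{\eps^2}+N_+(T_r,r,\eps)\Big)\text{ otherwise}.
\]

\begin{algorithm}[htb]
\caption{The \textsc{CertifyOrRepair} algorithm.}
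\begin{algorithmic}[1]
\STATE \textbf{Input}: $\eps,\delta\in(0,1)$, advice $\bq\in[0,1]^d$, and samples from $\Ber(\bp)$
\STATE \textbf{Output}: $\wh\bp\in[0,1]^d$
\STATE Let $m\ge5$ be the least odd integer with $(2m+1)2^{-m}\le\delta/2$
\FOR{$j=0,1,2,\dots$}
\STATE Set $n_j=2^j\lceil\cost(r_0)\rceil$, and let $r$ be the largest element of $\cR$ with $\cost(r)\le n_j$
\STATE Draw $m$ fresh Poisson batches of size $n_j$
\IF{$r$ is small}
\STATE Run \textsc{Certify} with $(\bb^r,T_r,r)$ on each batch, and \textbf{return} $\bb^r$ if a majority accept
\ELSE
\STATE Run \textsc{Repair} with $(\bb^r,T_r,r,n_j)$ on fresh samples $m$ times, to get $m$ candidates
\STATE Run \textsc{Validate} on every candidate with each of the $m$ batches
\STATE If some candidate is accepted on a majority of the batches, \textbf{return} it
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
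\textbf{Correctness.}
Say that a test or a majority vote \emph{errs} if it violates one of the two conditions in Lemma~\ref{lem:validate} or Lemma~\ref{lem:certify}. Condition on the candidates, which are independent of the batches. If $B_\kappa$ is large enough, each test in round $j$ errs with probability at most $2^{-j/2}/16$. A vote then errs with probability at most $2^m(2^{-j/2}/16)^{m/2}\le2^{-m-j}$. Each round has at most $m$ votes. So, except with probability $2m2^{-m}$, no vote ever errs, and any output is within TV distance $\eps$ of $\Ber(\bp)$.

\textbf{Stopping.}
Let $r^*$ be the least element of $\cR$ with $\lambda\le(1-\kappa/4)r^*$. It exists because $\lambda\le d$. Either $r^*=r_0$, or
\begin{equation}\label{eq:rstar}
\lambda\le r^*\le\frac\lambda{(1-\kappa/4)^2}\le\frac\lambda{1-\kappa/2}.
\end{equation}
Let $j^*$ be the first round with $n_j\ge\cost(r^*)$. This round uses a guess $r\ge r^*$, so $\|\bp-\bb^r\|_1\le r$ by \eqref{eq:clip}. If $r$ is small and no vote errs, the algorithm stops. If $r$ is not small, then by Lemma~\ref{lem:repair} some candidate has $D\le\eps^2/8$, except with probability $2^{-m}$, and again the algorithm stops. So with probability at least $1-\delta/2$, the algorithm returns a correct answer by round $j^*$.

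\textbf{Sample complexity.}
Let $S=m\sum_{j\le j^*}n_j\le2mn_{j^*}$. Up to round $j^*$, the algorithm reads at most $2S+\Poi(S)$ bits from each stream. Since $S\ge B_\kappa m\sqrt d$, all these numbers are at most $4S$, except with probability $de^{-S/3}\le\delta/2$. We have $m=O(\log(2/\delta))$ and $n_{j^*}\le\max\{n_0,2\cost(r^*)\}$. It remains to bound $\cost(r_0)$ and $\cost(r^*)$.

The guess $r_0$ is small, and $N_-\le2T\mu$ always holds. Hence $\cost(r_0)=O_\kappa(\sqrt d/\eps^2)$. So assume \eqref{eq:rstar}. If $\bp$ is $\tau$-balanced, then $(\tau-\bar q_i)_+\le|p_i-q_i|$. If $\bq$ is $\tau$-balanced, then $(\tau-\bar q_i)_+=0$. In both cases,
\[
\sum_i\Big(\frac{\kappa\tau}4-\bar q_i\Big)_+\le\frac\kappa4\sum_i(\tau-\bar q_i)_+\le\frac{\kappa r^*}4.
\]
Thus $t_{r^*}\ge\kappa\tau/4$ and $T_{r^*}\le4T/\kappa$. By Proposition~\ref{prop:scale}, $N_\pm(T_{r^*},r^*,\eps)=O_\kappa(N_\pm(T,\lambda,\eps))$ for each sign.

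If $\lambda\le(1-\kappa)\eps$, then $r^*$ is small by \eqref{eq:rstar}, and we obtain the bound with $N_-$. If $r^*$ is not small, we obtain the bound with $N_+$. In the remaining case $\eps/2\le\lambda\le\eps$. Then $\rho\ge1/2$ and $k\le d$, so $N_-\le2T\mu\le6k/\eps^2\le6N_+$, and the bound with $N_+$ holds again. Every step takes polynomial time.
\end{proof}

The algorithm only needs independent streams of bits, so it applies to Bayesian networks as well. Treating the conditional probability tables as a mean vector is an idea also used in \cite{CDKS17,CDKS18}.

\begin{corollary}[Bayesian networks]\label{cor:bn}
Fix a known directed acyclic graph on $d$ binary variables with in-degree at most $h$. Let $d'\le2^hd$ be the number of pairs consisting of a node and an assignment to its parents. Let $P$ be a Bayesian network on this graph with conditional probabilities $\bp\in[\tau,1-\tau]^{d'}$, where $\tau>0$, and let $\bq\in[0,1]^{d'}$ be advice. Then $P$ can be learned efficiently to TV distance $\eps$, with probability at least $1-2\delta$, from $O(\tau^{-h}n)$ samples. Here $n$ is the bound of Theorem~\ref{thm:upper} in dimension $d'$.
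\end{corollary}
\begin{proof}
Take $d'$ independent streams with means $\bp$. Generate samples of $P$ in topological order, giving each node the next unused bit of the stream selected by its parents. These samples are i.i.d., and they reveal a prefix of every stream. Run \textsc{CertifyOrRepair} on the streams, drawing samples whenever a requested bit has not yet been revealed.

Each parent assignment has probability at least $\tau^h$, and $n=\Omega(\log(2d'/\delta))$. By a Chernoff bound, $O(\tau^{-h}n)$ samples reveal $n$ bits of every stream with probability at least $1-\delta$. A single sample of the network is a fixed function of a single sample of $\Ber(\bp)$. So the network with parameters $\wh\bp$ is within $\tv(\Ber(\bp),\Ber(\wh\bp))\le\eps$ of $P$.
\end{proof}

\section{Lower Bounds}

We say that an algorithm has \emph{cost $n$ at $(\tau,\eps,\lambda)$} if the following hold for all $\tau$-balanced $\bp$ and $\bq$.
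\begin{enumerate}
\item With probability at least $0.9$, it outputs a distribution within TV distance $\eps$ of $\Ber(\bp)$.
\item If $\|\bp-\bq\|_1\le\lambda$, then with probability at least $0.9$ it stops after at most $n$ samples.
\end{enumerate}
The algorithm may know $\tau$ and $\lambda$, and its output need not be a product distribution. The first condition is required even for bad advice, as in the main theorem of \cite{BCGG25a} and in Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Fix $\kappa\in(0,1/2]$, and let $\eps$ be sufficiently small and $d$ sufficiently large in terms of $\kappa$ alone. Let $\tau\in[0,1/4]$ and $T=\min\{1/\tau,d\}$. Every algorithm with cost $n$ at $(\tau,\eps,\lambda)$ satisfies:
\begin{enumerate}
\item[(a)] $n\ge c\big(\sqrt d/\eps^2+N_-(T,\min\{\lambda,\eps\},\eps)\big)$;
\item[(b)] $n\ge c_\kappa N_+(T,\lambda,\eps)$ if $\lambda\ge(1+\kappa)\eps$.
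\end{enumerate}
\end{theorem}

Throughout this section, the advice is $\bq=(q,\dots,q)$ with $q=2/T\in[2/d,1/2]$. All means will lie in $[q/2,3/4]$, so all vectors are $\tau$-balanced. We fix $C_1=400$.

For part (a) we may assume $\lambda\le\eps$, because an algorithm with cost $n$ at $\lambda$ also has cost $n$ at every smaller value. Put $a=C_1\eps\sqrt{q/d}$, which is at most $q/2$ for small $\eps$. Call two distributions $\nu_0,\nu_1$ on $[q/2,3/4]$ a \emph{hard pair} if
\[
\nu_0(\{q\})\ge\tfrac12,\qquad\int|x-q|\,d\nu_0\le\frac\lambda{40d},\qquad\nu_1(\{q+a\})\ge\tfrac14.
\]
Write $m_j=\int(x-q)^j\,d(\nu_1-\nu_0)$.

\begin{lemma}\label{lem:pair}
If an algorithm has cost $n$ at $(\tau,\eps,\lambda)$ with $\lambda\le\eps$, then every hard pair satisfies
\begin{equation}\label{eq:two}
d\sum_{j\ge1}\binom nj\Big(\frac2q\Big)^jm_j^2>\frac14\qquad\text{and}\qquad d\sum_{j\ge1}\binom nj2^j|m_j|>1.
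\end{equation}
\end{lemma}
\begin{proof}
Draw the coordinates of $\bp$ independently from $\nu_i$. The first $n$ samples, grouped by coordinate, have law $M_i^{\otimes d}$, where $M_i=\int\Ber(x)^{\otimes n}d\nu_i(x)$. Consider the event that the algorithm stops within $n$ samples and outputs a distribution within $2\eps$ of $\Ber(\bq)$.

Under $\nu_0$, Markov's inequality gives $\|\bp-\bq\|_1\le\lambda\le\eps$ with probability at least $39/40$. So the event has probability at least $0.8\cdot39/40=0.78$. Under $\nu_1$, with probability at least $0.99$, at least $d/8$ coordinates equal $q+a$. Proposition~\ref{prop:tvlow} then gives $\tv(\Ber(\bp),\Ber(\bq))\ge\frac1{12}\min\{1,C_1\eps/8\}>3\eps$. So the event has probability at most $0.11$. Hence $\tv(M_0^{\otimes d},M_1^{\otimes d})>1/2$. By Pinsker's inequality and by subadditivity, respectively,
\[
d\,\chi^2(M_1\|M_0)>1/2\qquad\text{and}\qquad d\,\|M_1-M_0\|_1>1.
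\]

Let $\phi$ be the signed measure on $\{0,1\}$ with $\phi(1)=1$ and $\phi(0)=-1$. Then $\Ber(x)=\Ber(q)+(x-q)\phi$, and so
\[
M_1-M_0=\sum_{\emptyset\ne S\subseteq[n]}m_{|S|}\ \phi^{\otimes S}\otimes\Ber(q)^{\otimes([n]\setminus S)}.
\]
The tensor indexed by $S$ has $\ell_1$ norm $2^{|S|}$, which gives the second inequality of \eqref{eq:two}. The densities of these tensors with respect to $\Ber(q)^{\otimes n}$ are orthogonal, with squared norms $(q(1-q))^{-|S|}\le(2/q)^{|S|}$. Since $M_0\ge\frac12\Ber(q)^{\otimes n}$, we get $\chi^2(M_1\|M_0)\le2\sum_j\binom nj(2/q)^jm_j^2$. This gives the first inequality.
\end{proof}

To construct hard pairs, we use the inequalities of Markov and Bernstein \cite[Chapter~4]{DL93}. They state that a real polynomial $h$ of degree at most $K$, with supremum norm $\|h\|_I$ on $I=[x_0,x_1]$, satisfies
\[
|h'(x)|\le\|h\|_I\min\Big\{\frac{2K^2}{x_1-x_0},\ \frac K{\sqrt{(x-x_0)(x_1-x)}}\Big\}\qquad\text{for }x\in I.
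\]

\begin{lemma}[Moment matching]\label{lem:moments}
Let $0<\lambda\le\eps$, let $K\ge1$ be an integer, and let $R=C_2q(K/\sqrt\mu+K^2/\mu)$ for a large absolute constant $C_2$. If $R\le1/4$, there is a hard pair with $m_j=0$ for $j\le K$ and $|m_j|\le(k/d)R^j$ for $j>K$.
\end{lemma}
\begin{proof}
Put $\sigma=20da^2/\lambda=20C_1^2q/\rho$ and $\beta=2a^2/\sigma^2=k/(400C_1^2d)$. Since $k\le T\le d$, we have $\beta\le k/d\le1$ and $a\le\sigma$. Let
\[
R'=\min\{R,q/2\},\qquad I=[q-R',q+R]\subseteq[q/2,3/4],\qquad\sigma_0=\max\{R/K^2,\ \sqrt{RR'}/K\}.
\]
If $\rho\le1$, then $\mu\le2\rho$, so $R/K^2\ge C_2q/(2\rho)$. If $\rho\ge1$, then $\mu\le2\rho^2$, so both $R/K$ and $\sqrt{Rq/2}/K$ are at least $\sqrt{C_2}\,q/(2\rho)$. For large $C_2$ we therefore have $R\ge\sigma_0\ge4\sigma$. In particular $q\pm a\in I$.

Let $h$ be a polynomial of degree at most $K$. We claim that
\begin{equation}\label{eq:deriv}
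|h'(x)|\le\frac{2\|h\|_I}{\sigma_0}\le\frac{\|h\|_I}{2\sigma}\qquad\text{for }x\in I\text{ with }|x-q|\le\sigma.
\end{equation}
If $\sigma_0=R/K^2$, this follows from Markov's inequality. Otherwise $\sigma_0^2=R'R/K^2\le R'\sigma_0$, so $\sigma\le R'/4$, and it follows from Bernstein's inequality.

Let $I'=I\setminus(q-\sigma/2,q+\sigma/2)$. Every point of $I\setminus I'$ is within $\sigma$ of $q+\sigma/2\in I'$. So \eqref{eq:deriv} gives $\|h\|_I\le\|h\|_{I'}+\|h\|_I/2$, that is, $\|h\|_I\le2\|h\|_{I'}$. By \eqref{eq:deriv} again, the linear functional $\Lambda h=\frac a2(h(q+a)-h(q-a))$ satisfies $|\Lambda h|\le(a^2/\sigma)\|h\|_{I'}$.

By the Hahn--Banach and Riesz theorems, $\Lambda$ is represented on these polynomials by a signed measure on $I'$ of total variation at most $a^2/\sigma$. Divide this measure by $x-q$, and call the result $\xi=\xi^+-\xi^-$. Then $\int|x-q|\,d|\xi|\le a^2/\sigma=\lambda/(20d)$ and $|\xi|(I')\le\beta$. Taking $h=(x-q)^{j-1}$ gives
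\[
\int(x-q)^j\,d\xi=\frac{a^j+(-a)^j}2\qquad\text{for }1\le j\le K.
\]
Let $\nu_0$ be $\frac12\xi^+$, and let $\nu_1$ be $\frac12\xi^-$ plus mass $1/4$ at each of $q\pm a$. Complete both to probability distributions by adding mass at $q$. This is a hard pair, and $m_j=0$ for $j\le K$. For $j>K$ we have $a^j\le(a/\sigma)^2R^j$, so $|m_j|\le\frac12a^j+\frac12\beta R^j\le\beta R^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
First let $\nu_0$ be the point mass at $q$, and let $\nu_1$ be uniform on $\{q-a,q+a\}$. Then $m_1=0$ and $|m_j|\le a^j$. If $2na^2/q\le1/(4\sqrt d)$, the first expression in \eqref{eq:two} is at most $1/12$, a contradiction. This recovers the identity testing bound $n\ge c\sqrt d/\eps^2$ of \cite{CDKS17,DP17}, and it settles the case $\lambda=0$.

For $\lambda>0$ we apply Lemma~\ref{lem:moments} twice, using $\binom nj\le(en/K)^j$ for $j>K$. Both times $K=O(\log d)$, so we already know that $n\ge cK$.

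Take $K=\lceil3\ell\rceil$. Suppose that $R\le1/4$ and $n\le qK/(24R^2)$. Then the first expression in \eqref{eq:two} is at most
\[
\frac{k^2}d\sum_{j>K}4^{-j}\le e^{2\ell}4^{-3\ell}<\frac14,
\]
a contradiction. If $R>1/4$, then $qK/R^2\le8K$. So in both cases
\begin{equation}\label{eq:second}
n\ge\frac{cqK}{R^2}\ge cT\min\Big\{\frac\mu\ell,\frac{\mu^2}{\ell^3}\Big\}.
\end{equation}

Now take $K=\lceil\log(e+k)\rceil\ge\ell$. We must show $n\ge cT\mu/K$. If $\mu\ge K^2$, this follows from \eqref{eq:second}. Otherwise $R\le2C_2qK^2/\mu$, and it is enough to show $n\ge cK/R$. This is clear if $R>1/4$. If $R\le1/4$ and $n\le K/(24R)$, the second expression in \eqref{eq:two} is at most $k\sum_{j>K}4^{-j}<1$, a contradiction.
\end{proof}

For part (b) we use the list version of Fano's inequality (see, e.g., \cite{DW13}).

\begin{lemma}\label{lem:fano}
Suppose that $\kl(P_j\|Q)\le\beta$ for $j=1,\dots,M$, and that no distribution is within TV distance $\eps$ of $J$ of the $P_j$. If an estimator with $n$ samples is $\eps$-accurate with probability at least $0.8$ under every $P_j$, then $n\beta\ge0.8\log(M/J)-\log2$.
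\end{lemma}
\begin{proof}
Choose $j$ uniformly at random. The event that the output is within $\eps$ of $P_j$ has probability at least $0.8$ if the samples come from $P_j$, and at most $J/M$ if they come from $Q$. The KL divergence between these two experiments is at most $n\beta$. Apply data processing to the indicator of the event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\theta\in(0,1/2]$, and let $m\ge1$ be an integer with $B=\lfloor d/m\rfloor\ge4^{1/\theta}$. Take $m$ disjoint blocks of $B$ coordinates, and consider the sets that contain one coordinate from each block. Each such set shares at least $\theta m$ elements with at most $2^mB^{(1-\theta)m}$ of these sets. So greedy selection gives a family of $M\ge B^{\theta m/2}$ sets whose pairwise intersections are smaller than $\theta m$. Note that $\log M\ge c\theta m\log(e+d/m)$.

For $S$ in the family, let $P_S$ be the product distribution with mean $q+a$ on $S$ and mean $q$ elsewhere, where $a$ is chosen anew below. Then $\kl(P_S\|\Ber(\bq))\le2ma^2/q$. We will choose $m$ and $a$, and constants $\theta,J$ depending only on $\kappa$, such that:
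\begin{enumerate}
\item[(i)] $a\le q/2$, \ $ma\le\lambda$, \ $ma^2/q\le C_\kappa\eps^2$, \ and \ $c_\kappa\min\{d,k\}\le m\le k$;
\item[(ii)] no distribution is within $\eps$ of $J$ of the $P_S$.
\end{enumerate}
By (i), under every $P_S$ the algorithm succeeds within $n$ samples with probability at least $0.8$. Since $\log M\ge c\theta\log d$ and $d$ is large, Lemma~\ref{lem:fano} then gives $n\ge c_\kappa m\log(e+d/m)/\eps^2\ge c_\kappa N_+$.

\emph{Case 1: $\lambda\ge2C_1\eps$.} Take
\[
\theta=\tfrac12,\qquad J=2,\qquad m=\big\lfloor\min\{d/16,\ k/(2C_1^2)\}\big\rfloor,\qquad a=C_1\eps\sqrt{q/m}.
\]
Here $k/(2C_1^2)\ge2T$, so $m\ge T/32$ and $mq\ge1/16$. Thus $a\le4C_1\eps q$. Also $ma=C_1\eps\sqrt{mq}\le\lambda$ and $ma^2/q=C_1^2\eps^2$, so (i) holds. Distinct sets satisfy $|S\setminus S'|\ge m/2$. Proposition~\ref{prop:tvlow} gives $\tv(P_S,P_{S'})\ge\frac1{12}\min\{1,C_1\eps/8\}>2\eps$, which proves (ii).

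\emph{Case 2: $(1+\kappa)\eps\le\lambda<2C_1\eps$.} Now $T\le k\le4C_1^2T$. Take
\[
J=\lceil2/\kappa\rceil+2,\qquad\theta=\frac\kappa{12J},\qquad\gamma=4^{-\lceil1/\theta\rceil}\le\frac\theta2,\qquad m=\lfloor\gamma T\rfloor.
\]
If $m=0$, then $k=O_\kappa(1)$ and $N_+=O_\kappa((\log d)/\eps^2)$, so the claim follows from part (a). Otherwise $\gamma\le mq\le2\gamma$. Setting $a=(1+\kappa)\eps/m$ then gives (i) for small $\eps$.

For (ii), suppose that $\wh P$ is within $\eps$ of $P_{S_1},\dots,P_{S_J}$. Let $U=\bigcup_jS_j$. Let $S_j'$ be the part of $S_j$ that lies in no other $S_i$, so that $|S_j'|\ge(1-\kappa/12)m$. Let $E_j$ be the event that exactly one coordinate in $U$ equals $1$, and that this coordinate lies in $S_j'$. These events are disjoint. The probability that all coordinates in $U$ are $0$ is the same under every $P_{S_j}$. For small $\eps$ it is
\[
\Pi=(1-q-a)^m(1-q)^{|U|-m}\ge1-Jmq-ma\ge1-\kappa/6.
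\]
For $j\ge2$ we therefore have
\[
P_{S_j}(E_j)-P_{S_1}(E_j)=|S_j'|\,\Pi\,\Big(\frac{q+a}{1-q-a}-\frac q{1-q}\Big)\ge\Big(1-\frac\kappa4\Big)ma\ge\Big(1+\frac\kappa2\Big)\eps.
\]
Since $\wh P$ is within $\eps$ of $P_{S_j}$, it follows that $\wh P(E_j)-P_{S_1}(E_j)\ge\kappa\eps/2$. Summing over $j=2,\dots,J$ gives $\tv(\wh P,P_{S_1})\ge(J-1)\kappa\eps/2>\eps$, a contradiction.
\end{proof}

\section{Conclusion}

We have determined, up to constant factors, how many samples are needed to learn a product distribution with untrusted advice, as long as $\lambda/\eps$ is bounded away from $1$. One efficient algorithm attains the bound for every advice error and every level of balancedness, including none. Two finer questions remain. First, we do not describe the transition as $\lambda/\eps\to1$. There our bounds differ by a factor $O(\log^2d)$, although they still agree up to constants when $\tau\ge(\log d)/\sqrt d$. Second, we have not optimized the factor $\log(2/\delta)$. For Bayesian networks with constant in-degree and constant $\tau\le1/4$, the empty graph shows that Corollary~\ref{cor:bn} is optimal in the worst case at constant failure probability. We leave open the optimal bounds for unbalanced networks and for unknown graphs.

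\end{document}
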